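# The exact memory cost of exponential confidence intervals in recursive density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on $\mathbb R^d$ at one point from independent observations, keeping only $S_n$ bits between observations. Near this point the density is bounded by a given constant and lies in a Sobolev ball of order $\beta+d/2$. We require the normed error to have the tail $\exp(-\Lambda u^{2+d/\beta})$ simultaneously at all levels $u$ of the moderate deviation zone. This is impossible above a critical value $\Lambda_*$. For every $\Lambda<\Lambda_*$ we find the exact infimum of $\limsup S_n/\ln^2n$ over randomized recursive estimators. It is given by water-filling against the harmonic measure of a strip. For both Sobolev and Hölder classes, we also characterize by an integral test the tails attainable, up to scaling, with $O(\ln n)$ bits.

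## 1. Statement of the problem. Notation and definitions. Earlier results.

Let $\xi_1,\xi_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common unknown density $f$. The Wolverton–Wagner estimate [15] is computed by the recursion
$$f_n(x)=\Big(1-\frac1n\Big)f_{n-1}(x)+\frac1{nh_n^d}K\Big(\frac{x-\xi_n}{h_n}\Big),$$
so each observation can be discarded at once. For smoothness $\beta>0$ put
$$\alpha=2+d/\beta,\qquad B_n=n^{1/\alpha}=n^{\beta/(2\beta+d)}.$$
Formica, Ostrovsky and Sirota [7] bound the tail of $B_n|f_n(x)-f(x)|$, uniformly in $n$, by a multiple of $\exp(-cu^{(2\beta+d)/(\beta+d)})$. They also state that no estimator improves this exponent. We ask which tails a recursion can deliver, and how much it must store to deliver them.

A *recursive estimator* has a fixed initial state $Z_0$. Its state $Z_t$ is a measurable function of $t$, $Z_{t-1}$, $\xi_t$ and fresh independent randomness. Its estimate $\hat f_n$ of $f(0)$ is a function of $n$ and $Z_n$. It *uses $S_n$ bits* if each $Z_t$, $t\le n$, takes at most $2^{S_n}$ values. For a class $\mathcal F$ put
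$$P_n(u)=\sup_{f\in\mathcal F}\mathbf P_f\big(B_n|\hat f_n-f(0)|>u\big).$$

**The goal is to find the exact amount of memory needed for an exponential bound on $P_n(u)$ that holds uniformly in $n$ and $u$.**

Without memory restrictions the best exponent of $u$ is $\alpha$. For Hölder densities on the line, Ma, Verchand and Samworth [12] attain it at all levels with one estimator. They use the interval method of Lepski [11]; see also [1, 5]. Exact constants for one prescribed level in Gaussian models go back to Donoho [6], Korostelev [9], and Korostelev and Leonov [10].

Memory bounds for nonparametric risk, tight up to logarithmic factors, are given in [14, 17]. Logarithmic memory bounds obtained by adding information over time scales appear in [2, 3]. The closest work is by Wu, Wang and Deng [16]. They find the order of the memory needed to estimate a Gaussian mean, and the cost of one exponentially small failure probability. Our Lemma 2.3 adapts their smoothed entropy potential and their one-step inequality. None of these works gives the constant in the memory cost of a whole tail.

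**Notation and conditions.** Put $\gamma=\beta+d/2$ and $\vartheta=d/(2\gamma)$, so that $1-\vartheta=2/\alpha$. Let
$$\|g\|_{(s)}^2=(2\pi)^{-d}\int|\omega|^{2s}|\hat g(\omega)|^2d\omega,\qquad H^\gamma=\{g\in L^2:\|g\|_{(\gamma)}<\infty\}.$$
Fix $A,L>0$ and a ball $\mathbb B$ centred at $0$ with $A|\mathbb B|\le1$.

- The *Sobolev class* consists of the densities which, on $\mathbb B$, are bounded by $A$ and coincide with some $g\in H^\gamma$ with $\|g\|_{(\gamma)}\le L$.
- The *Hölder class* consists of the densities which, on $\mathbb B$, are bounded by $A$ and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

Let $C_0$ be the best constant in $|g(0)|\le C_0\|g\|_2^{1-\vartheta}\|g\|_{(\gamma)}^{\vartheta}$. Cauchy–Schwarz and scaling give the classical value
$$C_0^2=\frac{(2\pi)^{-d}}{\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}}\int\frac{d\omega}{1+|\omega|^{2\gamma}}.$$
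We write $U_yg(x)=e^{yd/2}g(e^yx)$ for the unitary dilations. Entropies and divergences are in nats.

## 2. Main result.

In this section $\mathcal F$ is the Sobolev class. Call an estimator *$\Lambda$-confident* if, for some $C$,
$$P_n(u)\le\exp(-\Lambda u^\alpha)\qquad\text{for all }n\text{ and all }u\in[C,B_n/C].\tag{1}$$
Put
$$\Lambda_0=\frac1{2AL^{d/\beta}C_0^\alpha},\qquad\Lambda_*=2^{-d/\beta}\Lambda_0 .$$
Introduce a probability density on $\mathbb R$ and a functional of weights $q:\mathbb R\to(0,1]$:
$$w(\tau)=\frac{\sin\pi\vartheta}{2\beta\,(\cosh(\pi\tau/\gamma)-\cos\pi\vartheta)},\qquad\mathcal E(q)=\exp\int w\ln q\,d\tau .$$
For $\lambda>0$ let $q_\lambda=\min(1,w/\lambda)$. As $\lambda$ grows, $\mathcal E(q_\lambda)$ decreases continuously and strictly from $1$ to $0$. We may therefore define a continuous function on $(0,1)$ by
$$R\big(\mathcal E(q_\lambda)\big)=\frac1{2\pi}\int q_\lambda\,d\tau .$$

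**Theorem 2.1.** *For the Sobolev class, with any $d\ge1$ and $\beta>0$, the following holds.*

*(i) If $\Lambda>\Lambda_*$, no estimator is $\Lambda$-confident, whatever its memory.*

*(ii) If $0<\Lambda<\Lambda_*$, then*
$$\inf\ \limsup_{n\to\infty}\frac{S_n}{\ln^2n}=\frac{\beta}{2(2\beta+d)^2\ln2}\;R\Big(\frac\Lambda{\Lambda_0}\Big),\tag{2}$$
*where the infimum is over $\Lambda$-confident recursive estimators. The same holds with $\liminf$ in place of $\limsup$.*

The formula has a simple meaning. Kernel estimates at different bandwidths $h$ form a signal in the variable $\ln(1/h)$. Observing its frequency $\tau$ during a fraction $q(\tau)$ of the time multiplies the exponent by $\mathcal E(q)$. This takes $\frac1{2\pi}\int q$ counters per unit of $\ln(1/h)$, each with about $\log_2h^{-\beta}$ bits.

**Proof.** Parts A and B prepare the tools, part C proves the lower bounds, and parts D and E construct the estimator.

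### A. An extremal problem in a strip

For radial $g\in L^2$ put $\tilde g(y)=c_de^{yd/2}\hat g(e^y)$, where $c_d^2=|\mathbb S^{d-1}|(2\pi)^{-d}$. Let
$$F_g(z)=\int\tilde g(y)e^{zy}dy,\qquad p_g(\tau)=|F_g(i\tau)|^2/2\pi .$$
Then $\int p_g=\|g\|_2^2$, and $U_y$ multiplies $F_g(i\tau)$ by $e^{i\tau y}$.

**Lemma 2.1.** *(a) If $g\in H^\gamma$ is radial and $\mathcal E(q)>0$, then*
$$|g(0)|\le C_0\Big(\frac1{\mathcal E(q)}\int qp_g\Big)^{1/\alpha}\|g\|_{(\gamma)}^\vartheta .$$
*(b) If $p>0$ is even and integrable and $\int w|\ln p|<\infty$, there is a real radial $g\in H^\gamma$ with*
$$p_g=p,\qquad\|g\|_{(\gamma)}=1,\qquad g(0)^\alpha=C_0^\alpha\exp\int w\ln(p/w).$$

*Proof.* Put $\bar p_g(\tau)=|F_g(\gamma+i\tau)|^2/2\pi$. Then $\int\bar p_g=\|g\|_{(\gamma)}^2$ and $g(0)=c_dF_g(d/2)$. We use three classical facts [8, 13]; a related three-lines problem is solved in this way in [4].

- The functions $F_g$, for complex radial $g\in H^\gamma$, form the Hardy space $H^2$ of the strip $0<\operatorname{Re}z<\gamma$.
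- In this space, $\ln|F|$ is at most the Poisson integral of its boundary values.
- Any square-integrable boundary modulus with Poisson-integrable logarithm belongs to an outer function, for which equality holds.

The harmonic measure at $d/2$ has density $(1-\vartheta)w$ on the left boundary line. On the right line it has density $\vartheta\bar w$, where
$$\bar w(\tau)=\frac{\sin\pi\vartheta}{d\,(\cosh(\pi\tau/\gamma)+\cos\pi\vartheta)}.$$
Hence, with a constant $c$ depending only on $\beta,d$,
$$\ln|g(0)|\le c+\frac1\alpha\int w\ln\frac{p_g}w+\frac\vartheta2\int\bar w\ln\frac{\bar p_g}{\bar w}.$$
Jensen's inequality, applied to $qp_g/w$ and $\bar p_g/\bar w$, gives (a) with $e^c$ in place of $C_0$. The outer function with $p_g=p$, $\bar p_g=\bar w$ and $F_g(d/2)>0$ gives (b) with $e^c$. The resulting $g$ is real because both moduli are even. The case $q=1$, $p=w$ shows that $e^c=C_0$. ∎

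**Lemma 2.2.** *Let $q$ be even with $\inf q>0$, let $\kappa\in\{1,2\}$, and let $\Lambda_1<\kappa^{-d/\beta}\mathcal E(q)\Lambda_0$. There are a radial $K\in C_c^\infty$ and $b\in(0,1/\kappa)$ such that*
$$\Big|\int Kg-g(0)\Big|\le\frac bL\|g\|_{(\gamma)}\quad(g\in H^\gamma),\qquad\frac{(1-\kappa b)^2}{2A\int p_K/q}>\Lambda_1 .$$

*Proof.* Lemma 2.1(a) and the weighted arithmetic–geometric mean inequality give, for radial $g$,
$$|g(0)|\le a\Big(\int qp_g\Big)^{1/2}+\frac\vartheta{\kappa L}\|g\|_{(\gamma)},\qquad a^2=\frac{(1-\vartheta)^2C_0^\alpha(\kappa L)^{d/\beta}}{\mathcal E(q)}.$$
By Hahn–Banach, $g\mapsto g(0)$ is the sum of two functionals dominated by these two terms. The first is $\int Kg$, with $K\in L^2$ radial and $\int p_K/q\le a^2$. Both assertions hold for this $K$ with $b=\vartheta/\kappa$. Averaging over rotations extends the first to non-radial $g$.

It remains to approximate $K$ in $\|\cdot\|_2+\|\cdot\|_{(-\gamma)}$, increasing $b$ slightly. Take an integer $k\ge\gamma/2$ and a radial $K_1\in C_c^\infty$ with $\hat K_1=1+O(|\omega|^{2k})$. Then $K-K_1$ has finite norm. Approximate it by a radial function whose Fourier transform is in $C_c^\infty(\mathbb R^d\setminus\{0\})$. Such a function is the $k$-th power of the Laplacian applied to a Schwartz function. Cutting off that Schwartz function completes the proof. ∎

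### B. The information retained by the state

Fix $n$, an estimator with $S=S_n\ge1$ bits, and a law $P$ of the observations. Extend the i.i.d. sequence $\xi_t$ to all $t\in\mathbb Z$. Put $Z_t=Z_0$ for $t\le0$ and $Z_t=Z_n$ for $t\ge n$. For $1\le T\le n$ and a centred function $\zeta$ with values in $\mathbb R^D$, define
$$H_T=\frac1n\sum_{t\in\mathbb Z}H(Z_t|Z_{t-T}),\qquad J_T(\zeta)=\frac1{nT}\sum_{s\in\mathbb Z}\mathbf E\Big|\mathbf E\Big[\sum_{t=s+1}^{s+T}\zeta(\xi_t)\Big|Z_s,Z_{s+T}\Big]\Big|^2.$$
Each sum has at most $n+T$ nonzero terms, so
$$0\le H_T\le(1+T/n)S\ln2,\qquad J_T(\zeta)\le(1+T/n)\mathbf E|\zeta|^2.\tag{3}$$
Since $(Z_t)$ is a Markov chain, each term of $H_T$ is nondecreasing in $T$.

**Lemma 2.3.** *Let $1\le T'\le T$, $\operatorname{Cov}\zeta\le I$ and $|\zeta|^2\le T'$. Then, with an absolute constant $C$,*
$$H_T-H_{T'}\ge\frac12J_T(\zeta)\ln\frac T{(S+D)^7T'}-C.$$

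*Proof.* Put $k=S+D$ and $v_0=k^6T'$. We may assume $T\ge kv_0$. Let $\zeta_t$ be $\zeta(\xi_t)$ plus $(I-\operatorname{Cov}\zeta)^{1/2}$ times a vector of independent signs, unseen by the estimator. Then $\operatorname{Cov}\zeta_t=I$ and $|\zeta_t|^2\le4kT'\le v_0$, and the conditional expectations in $J_T$ are unchanged.

Fix $s$, and let $G,G'$ be independent standard Gaussian vectors. Put
$$\Theta_t=\mathbf E\Big[\sum_{s<i\le t}\zeta_i\Big|Z_s,Z_t\Big],\qquad a_t=\mathbf E|\Theta_t|^2,\qquad\Phi_t(v)=I(\Theta_t;\Theta_t+\sqrt vG\,|\,Z_s).$$
Then $0\le\Phi_t\le S\ln2$ and $\Theta_t=\mathbf E[\Theta_{t-1}+\zeta_t|Z_s,Z_t]$. Below, densities and differential entropies $\mathsf h$ are conditional on $Z_s$, and $v\ge v_0$.

*Compression.* Let $\rho$ be the density of $\Theta_t+\sqrt vG$. The Hessian of $-\ln\rho$ is at most $I/v$. The residual $\Theta_{t-1}+\zeta_t-\Theta_t$ has mean zero given $(Z_s,Z_t,G)$ and second moment $a_{t-1}+D-a_t$. Gibbs' inequality and Taylor's formula for $-\ln\rho$ give
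$$\mathsf h(\Theta_{t-1}+\zeta_t+\sqrt vG)\le\mathsf h(\Theta_t+\sqrt vG)+\frac{a_{t-1}+D-a_t}{2v}.\tag{4}$$

*Gaussian replacement.* Write the density of $\Theta_{t-1}+\zeta_t+\sqrt vG$ as $(2\pi v)^{-D/2}e^{-W}$. If $x$ is an atom of $\Theta_{t-1}$ with mass $\pi_x$, then
$$0\le W(y)\le\ln(1/\pi_x)+|y-x|^2/v+1.$$
Differentiating the Gaussian density, we see that the third directional derivatives of $z\mapsto\mathbf EW(x+z+\sqrt vG)$ are bounded by
$$Cv^{-3/2}\big(\ln(1/\pi_x)+D+|z|^2/v\big).$$
The vectors $\zeta_t$ and $G'$ have the same first two moments, and $\mathbf E|\zeta_t|^3\le2D\sqrt{kT'}$. Expand at $z=0$, average over $x$, and use Gibbs' inequality:
$$\mathsf h(\Theta_{t-1}+G'+\sqrt vG)\le\mathsf h(\Theta_{t-1}+\zeta_t+\sqrt vG)+C\sqrt{v_0}\,v^{-3/2}.\tag{5}$$

Since $\ln(1+1/v)\ge1/v-1/(2v^2)$, inequalities (4) and (5) yield
$$\Phi_t(v)\ge\Phi_{t-1}(v+1)+\frac{a_t-a_{t-1}}{2v}-C\sqrt{v_0}\,v^{-3/2}.$$
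Let $\bar\Phi$ be the average of $\Phi_t$ over $s<t\le s+T$. Shifting $t$ by one changes this average by at most $k/T$. Averaging over $t$ and summing over the integers $v\in[v_0,T/k]$, we get
$$\bar\Phi(v_0)\ge\frac{a_{s+T}}{2T}\ln\frac T{kv_0}-C.\tag{6}$$

*Restriction to the lags between $T'$ and $T$.* Put $t'=\max(s,t-T')$. The chain rule, data processing and the Gaussian channel bound give
$$\Phi_t(v_0)\le I(Z_{t'};Z_t|Z_s)+\frac{\mathbf E|\Theta_t-\Theta_{t'}|^2}{2v_0}.$$
By the Markov property, the first term is at most $H(Z_t|Z_{t-T})-H(Z_t|Z_{t-T'})$. The vector $\Theta_t$ is a conditional expectation of $\Theta_{t'}+\sum_{t'<i\le t}\zeta_i$, so
$$\mathbf E|\Theta_t-\Theta_{t'}|^2\le4DT'+2(a_{t'}-a_t).$$
The average of $a_{t'}-a_t$ over $t$ is nonpositive, and $DT'\le v_0$. Insert these bounds in (6), sum over $-T<s<n$, and divide by $n$. ∎

Write $\mathrm{KL}_n(P,P')$ for the Kullback–Leibler divergence of the law of $Z_n$ under $P$ from its law under $P'$.

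**Lemma 2.4.** *Let $dP'=(1+\varphi)dP$, $\sigma^2=\mathbf E\varphi^2$, $\nu=T\sigma^2\le1/4$ and $\varphi^2\le\nu$. Then*
$$\mathrm{KL}_n(P,P')\le\tfrac n2J_T(\varphi)+Cn\sigma^2\nu^{1/4}.$$

*Proof.* For a block $(s,s+T]$ put $\Pi=\prod(1+\varphi(\xi_t))$ and $x=\mathbf E[\Pi|Z_s,Z_{s+T}]$. The conditional divergence of $Z_{s+T}$ given $Z_s$ is $\mathbf E(x-1-\ln x)$.

The function $\Gamma(x)=(x-1)^4/x$ is convex on $(0,\infty)$. Expanding the logarithm with remainder $\int_1^x(t-1)^3t^{-1}dt$ gives
$$x-1-\ln x\le\tfrac12(x-1)^2+|x-1|\sqrt{\Gamma(x)}+\Gamma(x).$$
By independence, $\mathbf E\Pi^3\le e^{3\nu+\nu^{3/2}}$, $\mathbf E\Pi^2\ge1+\nu$ and $\mathbf E\Pi^{-1}\le e^{\nu+2\nu^{3/2}}$. Therefore
$$\mathbf E\Gamma(x)\le\mathbf E\Gamma(\Pi)=\mathbf E\Pi^3-4\mathbf E\Pi^2+2+\mathbf E\Pi^{-1}\le C\nu^{3/2}.$$
Also $\mathbf E(\Pi-1-\sum\varphi(\xi_t))^2=(1+\sigma^2)^T-1-\nu\le\nu^2$. Hence the block divergence is at most
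$$\tfrac12\mathbf E\big(\mathbf E[\textstyle\sum\varphi(\xi_t)|Z_s,Z_{s+T}]\big)^2+C\nu^{5/4}.$$
By the chain rule, $\mathrm{KL}_n$ is at most the sum of the block divergences over any residue class of $s$ modulo $T$. Average over the classes. ∎

### C. The lower bounds

Take $A'<A$ and $L'<L$ close to $A$ and $L$, and a density $f_0$ equal to $A'$ on $\mathbb B$. On $\mathbb B$ it coincides with widely dilated cut-off functions, whose seminorms tend to zero because $\gamma>d/2$. Call a radial $g\in C_c^\infty$ a *bump* if $\int g=0$ and $\|g\|_{(\gamma)}=1$. For a bump $g$ and small $h$,
$$f_0\pm L'h^\beta g(\cdot/h)\in\mathcal F.\tag{7}$$
The functions of Lemma 2.1(b) are limits of bumps in $H^\gamma$, since the integral can be removed by subtracting a widely spread function. Under this approximation $g(0)$ converges, and $p_g$ converges in $L^1$.

Suppose $f,f'\in\mathcal F$ differ at $0$ by $\varepsilon$, where $\varepsilon\to0$ and $B_n\varepsilon\to\infty$. For small $c>0$, apply (1) to the event $|\hat f_n-f(0)|\le c\varepsilon$. Its probability tends to one under $f$ and is at most $\exp(-\Lambda n((1-2c)\varepsilon)^\alpha)$ under $f'$. Thus
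$$\mathrm{KL}_n(f,f')\ge(\Lambda-o(1))\,n\varepsilon^\alpha.\tag{8}$$

*Proof of (i).* For the two densities (7), $\varepsilon=2L'h^\beta g(0)$. The divergence of the whole samples is $(1+o(1))n(2L')^2h^{2\gamma}\|g\|_2^2/(2A')$. Take $h^\beta=B_n^{-1/2}$, and let $g$ approximate the function of Lemma 2.1(b) with $p=w$. Then (8) gives $\Lambda\le\Lambda_*$.

*The lower bound in (ii).* We may assume $S_n\le\ln^3n$. Choose $\lambda$ with $\mathcal E(q_\lambda)=\Lambda/\Lambda_0$, write $R=R(\Lambda/\Lambda_0)$, and fix a small $\delta>0$. Apply Lemma 2.1(b) with $p=\max(w,\lambda)=w/q_\lambda$ on a long symmetric interval and $p=w$ outside it. Approximation gives a bump with
$$2\Lambda A'L'^{\,\alpha-2}g(0)^\alpha\ge1-\delta,\qquad\int(p_g-\lambda)_+\le\int(w-\lambda)_++\delta=1-2\pi\lambda R+\delta.\tag{9}$$

Fix $\Delta>0$ with $\int_{|\tau|>\pi/\Delta}p_g\le\delta$, and a large integer $k_0$. Put $T_k=\lceil n^{k/k_0}\rceil$. For $1\le k<k_0$, let $I_k$ be the set of integers $j$ with
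$$\frac{k+1}{k_0}\le\frac{2\gamma j\Delta}{\ln n}\le\min\Big(\frac{k-2}{k_0\vartheta},\,1-\frac1{k_0}\Big).$$
Let $P$ have density $f_0$, and put $h_j=e^{-j\Delta}$ and $g_j=U_{j\Delta}g/\sqrt{A'}$. The density $f_0+L'h_j^\beta g(\cdot/h_j)$ corresponds to $\varphi=L'h_j^\gamma g_j/\sqrt{A'}$. For $j\in I_k$ we have $g_j^2=O(n^{(k-2)/k_0})$ and $T_kh_j^{2\gamma}=O(n^{-1/k_0})$. Lemma 2.4, (8) and (9) now give, uniformly,
$$J_{T_k}(g_j)\ge1-\delta-o(1),\qquad j\in I_k.\tag{10}$$

The covariance matrix $\Sigma$ of $\mathbf g=(g_j)_{j\in I_k}$ is Toeplitz, with symbol
$$\sigma(\omega)=\frac{2\pi}\Delta\sum_{l\in\mathbb Z}p_g\Big(\frac{\omega+2\pi l}\Delta\Big),\qquad|\omega|\le\pi.$$
The eigenvalue belonging to a unit eigenvector $v$ is $\frac1{2\pi}\int\sigma|\hat v|^2$, where $\hat v(\omega)=\sum v_je^{ij\omega}$. Over an orthonormal eigenbasis, $\sum_v|\hat v|^2=|I_k|$. With $\mu=2\pi\lambda/\Delta$, Jensen's inequality and (9) therefore give
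$$\operatorname{tr}(\Sigma-\mu)_+\le\frac{|I_k|}{2\pi}\int_{-\pi}^\pi(\sigma-\mu)_+\le|I_k|(1-2\pi\lambda R+2\delta).\tag{11}$$

Put $\zeta=\max(\mu,\Sigma)^{-1/2}\mathbf g$, where the maximum is applied to the eigenvalues. Then $\operatorname{Cov}\zeta\le I$, and $|\zeta|^2\le T_{k-1}$ for large $n$. Applying (3) to each coordinate in an eigenbasis of $\Sigma$, we obtain
$$J_{T_k}(\mathbf g)\le\mu J_{T_k}(\zeta)+(1+o(1))\operatorname{tr}(\Sigma-\mu)_+ .$$
By (10) and (11), $J_{T_k}(\zeta)\ge(R-\delta/\lambda)\Delta|I_k|$ for large $n$. Apply Lemma 2.3 to each pair $T_{k-1},T_k$. The entropies telescope, so
$$(1+o(1))S_n\ln2\ge\Big(R-\frac\delta\lambda\Big)\frac{\ln n}{2k_0}\sum_k\Delta|I_k|-o(\ln^2n).$$
As $n\to\infty$ and then $k_0\to\infty$,
$$\frac1{k_0\ln n}\sum_k\Delta|I_k|\to\frac1{2\gamma}\int_0^1\big(\min(1,x/\vartheta)-x\big)dx=\frac\beta{(2\beta+d)^2}.$$
Letting $\delta\to0$ proves the lower bound in (2), with $\liminf$.

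### D. One stage of the estimator

Fix $\Lambda_1\in(\Lambda,\Lambda_*)$ and $\lambda$ with $\mathcal E(q_\lambda)\Lambda_0>\Lambda_1$, and now write $R=\frac1{2\pi}\int q_\lambda$. Choose a small $\delta>0$ and then a much smaller $\eta>0$. Put $q=\max(q_\lambda,\delta^2)$. Lemma 2.2 gives $(K,b)$ for this $q$ with $\kappa=1$, and $(K^*,b^*)$ for the weight $1$ with $\kappa=2$.

Put $\theta=f(0)$ and $\Delta=\delta/\beta$. *Level* $j$ has
$$\varepsilon_j=e^{-j\delta},\qquad h_j=e^{-j\Delta},\qquad K_j=h_j^{-d}K(\cdot/h_j),\qquad K_j^*=h_j^{-d}K^*(\cdot/h_j).$$
Larger $j$ is called finer. We use only levels whose kernels are supported in $\mathbb B$. Their biases are at most $b\varepsilon_j$ and $b^*\varepsilon_j$, and $h_j^d\varepsilon_j^2=\varepsilon_j^\alpha$.

Two simple facts are needed. First, if $\pi_I$ is the projection onto a closed interval $I$, then
$$|\pi_I(y)-\theta|\le\max\big(|y-\theta|,\operatorname{dist}(\theta,I)\big).\tag{12}$$

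Second, call $j$ *rough* if $|\int K_jf-\theta|>\delta\varepsilon_j/2$. **The number of rough levels is bounded uniformly over $\mathcal F$.** Indeed, Plancherel's identity writes the bias divided by $\varepsilon_j$ as $\langle u,U_{j\Delta}v\rangle$, where $\|u\|_2\le L$ and $\hat v=(\hat K-1)|\omega|^{-\gamma}\in L^2$. Given $N$ rough levels, suitable signs yield
$$N\delta/2\le L\Big\|\sum\pm U_{j\Delta}v\Big\|_2.$$
The right side is $o(N)$, uniformly in the choice of levels, because $\langle v,U_yv\rangle\to0$ as $|y|\to\infty$.

Put $\ell_r=(1+\eta)^r$. We describe stage $r$, writing $\ell=\ell_r$. Asymptotic notation refers to $r\to\infty$ and is uniform in $f$. The *working levels* are
$$\mathcal J=\{j:\ell_{r-1}-\ell^{2/3}\le j\delta\le\ell+\ell^{2/3}\}.$$
Extend $\mathcal J$ by $\lceil\ell^{1/3}\rceil$ levels on each side to a set $\mathcal J^+$ of size $N\sim(\ell_r-\ell_{r-1})/\delta$. The *reference level* $\circ$ is another $\lceil\ell^{1/3}\rceil$ levels coarser. The stage starts at time $m=\lceil e^{\alpha(1+\eta)\ell}\rceil$ and reads consecutive blocks of $m$ observations.

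**Measurements in a block.** Let $(O_{ki})$ be the real orthogonal discrete Fourier matrix on $\mathcal J^+$, with frequencies in $[0,\pi]$. Put
$$\varphi_k=\sum_{i\in\mathcal J^+}O_{ki}h_i^{d/2}(K_i-K_\circ),\qquad\text{so that}\qquad K_j=K_\circ+h_j^{-d/2}\sum_kO_{kj}\varphi_k.\tag{13}$$
Divide $[0,\pi]$ into $\lceil\delta^{-2}\rceil$ equal *bands*. Let $q^{(a)}$ be the supremum of $q(\omega/\Delta)$ on band $a$. The functions $\varphi_k$ with frequency in band $a$ are observed at $\lceil q^{(a)}m\rceil$ times of the block.

To schedule them, lay intervals of these lengths end to end and reduce the times modulo $m$. Each band is then observed in at most two runs, and at most $\sum_aq^{(a)}+2$ bands are observed at once. Since $q$ is nonincreasing on $[0,\infty)$, the number of running sums at any time is at most
$$N(\Delta R+4\delta^2)+O(1)\le(R/\beta+5\delta)(\ell_r-\ell_{r-1}).\tag{14}$$

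Let $V_\circ$ be the block mean of $K_\circ$. Define $V_j$ by (13), using $V_\circ$ and the mean of each $\varphi_k$ over its observed times. Then $V_j$ is unbiased for $\int K_jf$. We claim that, uniformly in $j\in\mathcal J$,
$$mh_j^d\operatorname{Var}V_j\le A\int p_K/q+o(1).\tag{15}$$

The contribution of band $a$ to $\sum_kO_{kj}\varphi_k$ is $\sum_ic_{a,N}(i-j)h_i^{d/2}(K_i-K_\circ)$, where $c_{a,N}$ is the kernel of the discrete Fourier projection onto the band. Extend $c_{a,N}$ by zero outside $\mathcal J^+-j$. It converges pointwise to the Fourier coefficients $c_a$ of the indicator of the symmetrized band. By Parseval's identity the norms converge too, so the convergence holds in $\ell^2(\mathbb Z)$.

The map $c\mapsto\sum c(s)U_{s\Delta}K$ is bounded from $\ell^2(\mathbb Z)$ to $L^2$, since $|\langle K,U_yK\rangle|\le Ce^{-d|y|/2}$. The terms containing $K_\circ$ tend to zero in $L^2$, since $\sum_i(h_i/h_\circ)^d\to0$. Hence, after applying $U_{-j\Delta}$, the contribution of band $a$ converges to $K^{(a)}=\sum c_a(s)U_{s\Delta}K$.

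The function $K^{(a)}$ is the component of $K$ on which $\tau\Delta$ lies in the symmetrized band modulo $2\pi$. These components are orthogonal, and $q(\tau)\le q^{(a)}$ on the corresponding set. As $f\le A$ on $\mathbb B$, the left side of (15) is at most $A\sum_a\|K^{(a)}\|_2^2/q^{(a)}+o(1)$. This proves (15).

**Finite precision.** Put $h=e^{-\ell/\beta}$. Write $\lesssim$ for inequality up to a factor $e^{C\eta\ell}$, with $C=C(\beta,d)$ and $r$ large. Then
$$\|\varphi_k\|_\infty\lesssim h^{-d/2},\qquad\|\varphi_k\|_1\lesssim h^{d/2},\qquad\Big|\int\varphi_kf\Big|\lesssim e^{-\alpha\ell/2},\qquad m\varepsilon_j^\alpha\lesssim1.$$
Let $\Xi=e^{C_1\eta\ell}$, with $C_1=C_1(\beta,d)$ large. We make three modifications.

1. Each summand $\varphi_k(\xi_t)$ is rounded, independently and without bias, to an adjacent multiple of $h^{-d/2}/\Xi$. The added variance is at most $A\|\varphi_k\|_1h^{-d/2}/\Xi=o(1)$, so (15) persists.
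2. Each running sum is confined to $[-\Xi e^{\alpha\ell/2},\Xi e^{\alpha\ell/2}]$. On overflow all $V_j$, $j\in\mathcal J$, are set to zero. By Bernstein's inequality and a union bound, overflow has probability at most $e^{-\Xi}$.
3. At the end of a run, its sum is rounded to a multiple of $e^{\alpha\ell/2}/\Xi$. This changes each $V_j$ by $\lesssim e^{-\ell}/\Xi=o(\min_{\mathcal J}\varepsilon_i)$.

A running sum takes $O(\Xi^2e^\ell)$ values, so it needs $(1+O(\eta))\ell/\ln2$ bits. A completed sum needs only $O(\eta\ell)$ bits.

Let $V_j^*$ be the block mean of $K_j^*$. It is defined for all $j\in\mathcal J$, but will be computed only for a few. The summands of $V_j^*$ and $V_\circ$ are rounded to multiples of $e^{-2\ell}$, so each of these means needs $O(\ell)$ bits.

For $j\in\mathcal J$, let $\Omega_j$ be the event that there is no overflow and that, for all working levels $i\le j$,
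$$\Big|V_i-\int K_if\Big|\le(1-b)\varepsilon_j,\quad\Big|V_i^*-\int K_i^*f\Big|\le(1-2b^*)\varepsilon_j,\quad\Big|V_\circ-\int K_\circ f\Big|\le\varepsilon_j.$$
Apart from the negligible rounding errors, each statistic is an average of $m$ independent terms of size $\lesssim h^{-d}$. For small $\eta$, the linear term in Bernstein's inequality is therefore negligible. Moreover $m\varepsilon_j^\alpha\ge e^{\eta\ell}$, which absorbs the union bound. By (15) and the strict inequality in Lemma 2.2,
$$\mathbf P(\Omega_j^c)\le\exp(-\Lambda_1m\varepsilon_j^\alpha).\tag{16}$$

**The output of a block.** Group the blocks into *cycles* of $\lceil\ell^2\rceil$ blocks. Each working level has a flag, cleared at the start of a cycle. In a block, the $\lceil\sqrt\ell\rceil$ coarsest flagged levels are *served*, or all flagged levels if there are fewer. Only for these is $V_j^*$ computed.

Start from $0$ and go through the working levels from fine to coarse. At level $j$, project onto the interval $V_j\pm b\varepsilon_j$ and then, if $j$ is served, onto $V_j^*\pm b^*\varepsilon_j$. Finally project onto $V_\circ\pm b\varepsilon_\circ$, and call the result $Y$.

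*Accept* the block if $|Y-V_j|\le\delta\varepsilon_j$ for every unflagged $j\in\mathcal J$. Otherwise flag the violating levels and discard the block. The stage estimate $\theta_r$ is the mean of the accepted outputs, rounded to multiples of $e^{-2\ell}$, over all completed cycles.

**The error of a stage.** For each block put $X=\varepsilon_j$, where $j$ is the finest level for which $\Omega_j$ holds. If there is none, put $X=2\varepsilon_\circ+|V_\circ-\int K_\circ f|$; in that case $|Y-\theta|\le X$. The variables $X$ do not depend on the flags, so they are i.i.d. across blocks.

When $X=\varepsilon_j$, inequality (12) and the acceptance rule give:

- $|Y-\theta|\le2X$ in all cases;
- $|Y-\theta|\le X$ if $j$ is served;
- $|Y-\theta|\le(1+\delta)X$ if $j$ is unflagged and the block is accepted.

Suppose a block flags a level $i$ with $\varepsilon_i\ge6X/\delta$. Then
$$\delta\varepsilon_i<|Y-V_i|\le3X+\Big|\int K_if-\theta\Big|,$$
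so $i$ is rough. Let $X_{\max}$ be the largest $X$ in the cycle. It follows that only $O(\ln\ell)$ flagged levels have $\varepsilon_i\ge X_{\max}/\ell^3$, and hence all of them are served. Every accepted block therefore satisfies
$$|Y-\theta|\le(1+\delta)X+2X_{\max}/\ell^3.$$
Each discarded block raises a new flag, so only $O(\ell)$ blocks of a cycle are discarded. With $\bar X$ the mean over the completed cycles, we obtain
$$|\theta_r-\theta|\le(1+2\delta)\bar X.\tag{17}$$

Now let $e^{-\ell_r}\le\varepsilon\le e^{-\ell_{r-1}}/\delta$, and put $z=\alpha\Lambda_1m\varepsilon^{\alpha-1}$. We claim that
$$\mathbf E\exp(ze^{-\delta}X)\le(|\mathcal J|+1)\exp(z\varepsilon-\Lambda_1m\varepsilon^\alpha).\tag{18}$$
If $X=\varepsilon_j$ and $j$ is not the finest working level, then $\Omega_{j+1}$ fails. By (16), this case contributes at most $\exp(z\varepsilon_{j+1}-\Lambda_1m\varepsilon_{j+1}^\alpha)$. That is at most the exponential in (18), since $zx-\Lambda_1mx^\alpha$ is maximal at $x=\varepsilon$. The finest level also contributes at most this exponential, since its $\varepsilon_j$ is $o(\varepsilon)$.

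It remains to treat the case in which no $\Omega_j$ holds. Let $j_0$ be the coarsest working level. Since $zh_\circ^{-d}/m=O(\varepsilon)$, Bernstein's moment bound gives
$$\mathbf E\exp\Big(2z\Big|V_\circ-\int K_\circ f\Big|\Big)\le2e^{O(z\varepsilon)}.$$
By Cauchy–Schwarz and (16), this case contributes at most $2\exp(3z\varepsilon_\circ-\Lambda_1m\varepsilon_{j_0}^\alpha/2)$. This is at most $1$, because the margins $\ell^{2/3}$ and $\ell^{1/3}$ give $\varepsilon^{\alpha-1}\varepsilon_\circ=o(\varepsilon_{j_0}^\alpha)$. This proves (18).

At times $n\ge e^{\alpha(1+2\eta)\ell}$, the completed cycles contain $(1-o(1))n$ observations. For these $n$ and the above $\varepsilon$, Chernoff's bound with (17) and (18) yields
$$\mathbf P\big(|\theta_r-\theta|>(1+4\delta)\varepsilon\big)\le\exp\big(-(\Lambda_1-o(1))n\varepsilon^\alpha\big).\tag{19}$$

### E. Assembling the stages

Run all stages $r\ge r_0$, with $r_0$ large. Let $r_n$ be the largest $r$ with $(1+2\eta)\ell_r\le\ln B_n$. Then $\ell_{r_n}\ge(1-3\eta)\ln B_n$.

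The finest levels are handled directly. For each $j$, keep the running mean of $K_j^*$ from time $\varepsilon_j^{-\alpha(1-\eta)}$ to time $\varepsilon_j^{-\alpha/(1-4\eta)}$, rounding its summands to multiples of $\varepsilon_j^2$. At time $n$, the levels with $B_n^{-1}\le\varepsilon_j\le B_n^{-(1-4\eta)}$ have seen $(1-o(1))n$ observations. Project successively, from fine to coarse, onto the intervals of radius $b^*\varepsilon_j$ around their means. Call the result $\theta_{r_n+1}$.

By (12) and Bernstein's inequality, for some $\Lambda_2>\Lambda_1$, large $n$ and each of these levels,
$$\mathbf P(|\theta_{r_n+1}-\theta|>\varepsilon_j)\le\sum_{i\ge0}2\exp\big(-\Lambda_2n\varepsilon_j^\alpha e^{id\Delta}\big).$$
Thus (19) also holds for $\theta_{r_n+1}$, for $C/B_n\le\varepsilon\le e^{-\ell_{r_n}}/\delta$ with $C$ large.

Define $\hat f_n$ by projecting $\theta_{r_n+1}$ successively onto $\theta_r\pm2e^{-\ell_r}$ for $r=r_n,\dots,r_0$. Given $\varepsilon\in[C/B_n,1/C]$, let $r\le r_n$ be the first index with $e^{-\ell_r}\le\delta\varepsilon$. If there is none, let $r=r_n+1$. By (12), we have $|\hat f_n-\theta|\le(1+6\delta)\varepsilon$ whenever
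$$|\theta_r-\theta|\le(1+4\delta)\varepsilon,\qquad|\theta_k-\theta|\le(1+4\delta)\max(\varepsilon,e^{-\ell_k})\quad(r_0\le k<r).$$
Estimate (19) applies to each of these conditions. From $k=r-2$ downwards, the thresholds grow at least geometrically. For large $r_0$ and $C$, the total failure probability is therefore at most $\exp(-(1-\delta)\Lambda_1n\varepsilon^\alpha)$. For small $\delta$ this proves (1).

Finally we count the bits. At time $n$, only stages with $\ell_r\le\ln B_n$ have started, and
$$\sum_r(\ell_r-\ell_{r-1})\ell_r\le\tfrac12(1+\eta)\ln^2B_n.$$
By (14), their running sums use at most
$$(1+O(\eta))\Big(\frac R\beta+5\delta\Big)\frac{\ln^2B_n}{2\ln2}$$
bits. The completed sums and the directly handled levels use $O((\eta/\delta)\ln^2n)$ bits. In a stage, the flags, the served levels and $V_\circ$ use $O(\ell^{3/2})$ bits, and the averaging uses $O(\ln n)$ bits. Over the $O(\ln\ln n)$ stages, these last items total $o(\ln^2n)$.

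Let $\eta\to0$, then $\delta\to0$, and then $\Lambda_1$ and $\mathcal E(q_\lambda)\Lambda_0$ decrease to $\Lambda$. Since $\ln B_n=\beta\ln n/(2\beta+d)$, we obtain (2). ∎

**Remark 2.1.** For $\lambda\ge w(0)$ the function $R$ is linear:
$$R(x)=\frac x{2\pi}\exp\Big(-\int w\ln w\Big).$$
For example, let $d=1$ and $\beta=1/2$, so that the constraint is $\int(g')^2\le L^2$. Then $w(\tau)=1/\cosh\pi\tau$, $C_0=1$, and $R(x)=x/\pi$ for $x\le1/2$. The tail is $\exp(-\Lambda u^4)$, the critical value is $\Lambda_*=1/(8AL^2)$, and the constant (2) equals $AL^2\Lambda/(8\pi\ln2)$.

**Remark 2.2.** For every $\beta$ and $d$, the constant (2) stays bounded as $\Lambda\uparrow\Lambda_*$. Its limit, obtained by inserting $R(2^{-d/\beta})$, is the exact threshold beyond which further memory does not increase the supremum of the attainable $\Lambda$.

## 3. Estimators with logarithmic memory.

A recursion of Wolverton–Wagner type stores a fixed number of quantities at each point. At polynomial precision this amounts to $O(\ln n)$ bits. The next theorem describes the tails available with this memory.

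**Theorem 3.1.** *Let $\mathcal F$ be the Sobolev or the Hölder class, and let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. A recursive estimator with $S_n=O(\ln n)$ and a constant $C_*$ such that*
$$\sup_nP_n(C_*u)\le e^{-\psi(u)},\qquad u\ge1,\tag{20}$$
*exist if and only if*
$$\int_1^\infty\frac{\psi(u)}{u^{3+d/\beta}}\,du<\infty.$$

**Proof.** By monotonicity, the integral converges exactly when $\sum_j\psi(2^j)2^{-j\alpha}<\infty$.

*Necessity.* Take $f_0$ as in part C. Take a sufficiently small $g\in C_c^\infty$ with $\int g=0$ and $g(0)>0$. Fix a small $a>0$. For $0\le j\le a\log_2n$, define $h_j$ by $B_nh_j^\beta g(0)=3C_*2^j$. For large $n$, the densities $f^{(j)}=f_0+h_j^\beta g(\cdot/h_j)$ belong to either class.

The event $B_n|\hat f_n-f_0(0)|\le C_*$ has probability at least $1/2$ under $f_0$ and at most $e^{-\psi(2^j)}$ under $f^{(j)}$. Hence
$$\mathrm{KL}_n(f_0,f^{(j)})\ge\tfrac12\psi(2^j)-\ln2.$$
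The functions $g_j=h_j^{-d/2}g(\cdot/h_j)$ satisfy $\sum g_j^2=O(n^\vartheta)$. Their covariances under $f_0$ decay geometrically in $|i-j|$, so their covariance matrix has bounded norm. Take
$$T'=\lceil n^{\vartheta+a}\rceil,\qquad T=\lceil n^{1-(\alpha+1)a}\rceil,$$
with $a$ so small that $T/T'\ge n^a$. Lemma 2.3 and (3) give $\sum_jJ_T(g_j)=O(1)$. Lemma 2.4 gives
$$\mathrm{KL}_n(f_0,f^{(j)})\le C2^{j\alpha}\big(J_T(g_j)+n^{-a/4}\big).$$
Thus the partial sums of $\sum\psi(2^j)2^{-j\alpha}$ are bounded.

*Sufficiency.* Both classes admit a bounded, compactly supported kernel with bias $O(h^\beta)$. Put $v_j=(\psi(2^j)+j+1)2^{-j\alpha}$ and $v=\sum_{j\ge0}v_j<\infty$.

Given $N$ observations, consider the indices $j\ge0$ with $2^j\le cB_N$, where $c$ is a small constant. In increasing order of $j$, give them disjoint segments of $\lfloor Nv_j/v\rfloor\ge Nv_j/(2v)$ observations. On segment $j$, compute the kernel estimate $V_j$ with $h^\beta=2^j/B_N$, rounding the summands to multiples of $1/N$. For large $C$, Bernstein's inequality gives
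$$\mathbf P\big(|V_j-f(0)|>C2^j/B_N\big)\le e^{-\psi(2^j)-j-1}.$$
After each segment, project the current estimate onto $V_j\pm C2^j/B_N$. At the end, project onto $[0,A]$. Only the current estimate and one running sum are stored.

By (12), the final error is at most $2C2^j/B_N$ unless an interval with index at least $j$ misses $f(0)$. That event has probability at most $e^{-\psi(2^j)}$. Round $u$ up to a power of two. If this power exceeds $cB_N$, use instead that the error is at most $A$. This gives the required tail for $N$ observations.

Finally, run the procedure on each epoch $(N,2N]$, with $N$ a power of two, and report its result for $2N\le n<4N$. For $n=1$ report $0$. Since $B_n\le2B_N$, we obtain (20). ∎

**Corollary 3.1.** *For either class, a function $\psi$ equal to $u^{2+d/\beta}(\ln u)^{-p}$ for large $u$ is attainable in (20) with $O(\ln n)$ bits if and only if $p>1$.*

**Corollary 3.2.** *For either class, every power $\psi(u)=u^a$ with $0<a<2+d/\beta$ is attainable in (20) with $O(\ln n)$ bits.*

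In particular, the lower bound for arbitrary estimators stated in [7, Remark 2.2] does not hold, since its exponent $(2\beta+d)/(\beta+d)$ is less than $2$. For $d=1$ and unrestricted memory, this already follows from [12].

## 4. Concluding remarks.

**A.** The exact constant is proved only for the Sobolev class. The construction uses the fact that a Sobolev function has boundedly many rough levels. A Hölder function can be rough at every level, and the exact constant for that class is not determined here.

**B.** Theorem 2.1 does not decide the boundary case $\Lambda=\Lambda_*$, nor whether the infimum in (2) is attained.

**C.** The lower bounds treat each $n$ separately. They therefore also hold for procedures that know the final sample size, whereas the estimators constructed here do not need it.

## References

1. A. Ben-Hamou, A. Guyader. On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.
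2. M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
3. M. Braverman, O. Zamir. Optimality of frequency moment estimation. STOC, 2025.
4. T. Carvalho Corso, T. Ried. On a variational problem related to the Cwikel–Lieb–Rozenblum and Lieb–Thirring inequalities. *Comm. Math. Phys.*, 2025.
5. L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44 (2016).
6. D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994).
7. M. R. Formica, E. Ostrovsky, L. Sirota. Exponential confidence interval based on the recursive Wolverton–Wagner density estimation. arXiv:2102.07867.
8. J. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.
9. A. Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* 24 (1996), 1075–1083.
10. A. Korostelev, S. Leonov. Minimax Bahadur efficiency for small confidence levels. *Problems Inform. Transmission* 32 (1996), 303–313.
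11. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).
12. T. Ma, K. Verchand, R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447.
13. R. Paley, N. Wiener. *Fourier Transforms in the Complex Domain.* AMS, 1934.
14. M. Quan, Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
15. C. Wolverton, T. Wagner. Asymptotically optimal discriminant functions for pattern classification. *IEEE Trans. Inform. Theory* 15 (1969).
16. Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
17. T. Zhang, N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846.
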